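# Sharp rates and full efficiency for adaptive reweighted estimators of multivariate location and scatter

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines, in fixed dimension, how much accuracy Gervini's adaptive reweighting step needs from its initial estimator. We derive an expansion with a second-order remainder under smooth elliptical distributions. At the normal model, with hard-rejection weights and an initial scale matched to a quantile of the distances, one step gives fully efficient estimators of location and shape from any $n^{\tau}$-consistent start with $\tau>1/6$. The earlier theory required $\tau=1/2$, and the bound $1/6$ is sharp in dimension at least two. This answers Gervini's question about the minimum volume ellipsoid (MVE). In the same setting, the efficiency originally claimed for the whole scatter matrix fails: for $\tau>1/4$ its error has exact order $n^{-1/2}\log n$. A bounded scalar correction restores efficiency. Repeating the corrected step $\lceil 3\log\log n\rceil$ times gives full efficiency at the normal model from an arbitrary, even inconsistent, start. With half-sample calibration and data in general position, a maximal finite-sample breakdown point is preserved.

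*AMS subject classification:* 62H12, 62F35.

*Key words and phrases:* adaptive threshold, breakdown point, efficient estimation, minimum volume ellipsoid, rate of convergence, reweighting.

## 1 Introduction

Robust estimators of multivariate location and scatter are often computed in two stages. A high-breakdown estimator, such as the minimum volume ellipsoid (MVE) or the minimum covariance determinant (MCD) estimator [16], identifies the distant observations. The mean and covariance of the remaining observations are then computed [18]. With a fixed rejection threshold this preserves the breakdown point [13], but it discards a fixed fraction of normal data. It also leaves the rate of convergence unchanged [10, 12], so the reweighted MVE keeps the rate $n^{-1/3}$ found by Davies [6].

Gervini and Yohai [8] introduced a threshold that adapts to the tail of the residuals in linear regression, and Gervini [7] carried it over to location and scatter. The main asymptotic result of [7], its Theorem 3, asserts full efficiency at the normal model when the initial estimator is $n^{1/2}$-consistent. For an $n^\tau$-consistent start with $\tau<1/2$ it asserts only an error of $o_P(n^{-\tau})$. Whether the rate improves, in particular for the MVE, is left open there, because the symmetry argument of [8] is not available.

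Other constructions avoid this question. He and Wang [11] switch between an efficient and a high-breakdown estimator after a comparison with the MVE, so it is known that efficiency and high breakdown can be combined. Cuesta-Albertos, Matrán and Mayo-Iscar [3] maximize a truncated or censored likelihood and obtain the rate $n^{-1/2}$ from a consistent start of any rate. The trimming regions they analyze have bounded limits, which entails a loss of information. Dalalyan and Minasyan [4] give an efficient iteratively reweighted mean with guarantees in high dimension. It is equivariant under similarities and does not estimate scatter.

We sharpen and correct Theorem 3 of [7]. Our expansion (Theorem 2) has a remainder that is quadratic in the initial error and proportional, up to logarithms, to the weight removed. It has the following consequences at the normal model, when the initial scale is calibrated to a quantile of the distances as is customary for the MVE and the MCD.

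1. With hard rejection, location and shape are fully efficient for every $\tau>1/6$, and this fails for $\tau=1/6$ in dimension $p\ge2$. Equivalence to the sample mean and shape also holds at smooth elliptical laws for which the threshold diverges (Theorems 3 and 4).
2. If the weight function equals one on a fraction $b$ of its support, the condition becomes $\tau+b\min\{2\tau,1/2\}>1/2$. The MVE is made efficient if $b>1/3$, and it is not made $n^{1/2}$-consistent if $b<1/3$ (Theorem 4 and Corollary 1).
3. The scatter matrix of [7] is not $n^{1/2}$-consistent, even when started from the MCD. We find its limit law under hard rejection (Theorem 5). A scalar correction makes it efficient under the conditions in items 1 and 2.
4. The iterated and corrected hard-rejection estimator is fully efficient with no assumption on the accuracy of the start (Theorem 6).

The exponent $1/6$ has a simple explanation. Errors of size $\delta$ in location and shape change the distribution of the distances only by $O(\delta^2)$. Apart from sampling noise, the adaptive rule therefore removes a fraction $O(\delta^2)$ of the sample, and the new error is of order $\delta^3$ up to logarithms. All proofs are in the Appendix.

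## 2 The estimator

Let $x_1,\dots,x_n\in\mathbb R^p$, and let $(t_{0n},V_{0n})$ take values in $\mathbb R^p\times\mathrm{SPD}(p)$, where $\mathrm{SPD}(p)$ is the set of positive definite matrices. Write $d^2(x,t,V)=(x-t)'V^{-1}(x-t)$. Let $G_n$ be the empirical distribution function of $d_i^2=d^2(x_i,t_{0n},V_{0n})$, and let $G_p$ and $g_p$ be the $\chi^2_p$ distribution function and density. For a fixed $\eta>0$, such as $G_p^{-1}(.975)$, put

$$
\alpha_n=\sup_{u\ge\eta}\{G_p(u)-G_n(u)\}^+,\qquad c_n=\max\{\eta,\;G_n^{-1}(1-\alpha_n)\}. \tag{1}
$$

This is the threshold of [7], except for the maximum with $\eta$, which matters only if every $d_i^2$ is below $\eta$. The weight function is subject to the following condition.

**(W)** $w:[0,\infty)\to[0,1]$ is non-increasing, positive on $[0,1)$ and zero on $[1,\infty)$, and $w(0)=w(0+)=1$.

Put $b=\sup\{u:w(u)=1\}$. Hard rejection, $w(u)=I(u<1)$, is the case $b=1$. With $w_i=w(d_i^2/c_n)$, the estimators of [7] are

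$$
t_{1n}=\frac{\sum w_ix_i}{\sum w_i},\qquad V_{1n}=\frac{\sum w_i(x_i-t_{1n})(x_i-t_{1n})'}{\sum w_i}. \tag{2}
$$

We also consider

$$
V^*_{1n}=\kappa(c_n)V_{1n},\qquad \kappa(c)=\frac{p\,E\{w(Q/c)\}}{E\{Q\,w(Q/c)\}},\quad Q\sim\chi^2_p. \tag{3}
$$

For hard rejection $\kappa=G_p/G_{p+2}$. This is the classical truncation factor [19, 2], evaluated at the random threshold. Marazzi and Yohai [14] correct for an adaptive truncation in regression. The matrices $V_{1n}$ and $V_{1n}^*$ have the same *shape* $\operatorname{sh}(V)=pV/\operatorname{tr}V$.

Fix $\beta\in[1/2,1)$ with $\xi=G_p^{-1}(\beta)<\eta$. Fix also integers $k_n=\beta n+o(n^{1/2})$ and constants $\xi_n=\xi+o(n^{-1/2})$ in $(0,\eta)$. A pair $(t,V)$ is *calibrated* if the $k_n$-th smallest of the $d^2(x_i,t,V)$ equals $\xi_n$. The MVE and the MCD, as scaled in [7], are calibrated. Any pair for which this order statistic is positive can be calibrated by rescaling $V$.

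A *cycle* calibrates the current pair and then replaces it by $(t_{1n},V_{1n}^*)$. We write $(t_n^{(J)},V_n^{(J)})$ for the result of $J$ cycles started from $(t_{0n},V_{0n})$. All these operations commute with nonsingular affine maps.

## 3 Global robustness

For $c\ge\eta$ we have $1\le\kappa(c)\le p/E\{Qw(Q/\eta)\}$. The correction therefore cannot cause breakdown, and it does not affect the bias of location or shape.

Let $\varepsilon^*(t,V;\mathbf X)$ be the smallest fraction of the sample $\mathbf X$ whose replacement can drive $(t,V)$ out of every compact subset of $\mathbb R^p\times\mathrm{SPD}(p)$. The sample is in general position if no hyperplane contains more than $p$ of its points. For such samples, affine equivariant estimators satisfy $\varepsilon^*\le\lfloor(n-p+1)/2\rfloor/n$ [5]. The argument of [7, Theorem 1] extends to cycles.

**Theorem 1** *Assume (W). Let $\mathbf X$ be in general position, $n\ge p+1$ and $k_n=\lfloor(n+p+1)/2\rfloor$. Then, for every $J\geq 1$,*

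$$
\varepsilon^*(t_n^{(J)},V_n^{(J)};\mathbf X)\ge\min\left\{\varepsilon^*(t_{0n},V_{0n};\mathbf X),\ \lfloor(n-p+1)/2\rfloor/n\right\}.
$$

This is a finite-sample statement. We do not claim a bias bound that is uniform in $J$.

## 4 Asymptotics under elliptical models

Let $p$ be fixed, and let the observations be independent with density $|\Sigma|^{-1/2}h(d^2(x,\mu,\Sigma))$. A scalar factor of $\Sigma$ can be absorbed in $h$, so we take $\Sigma$ to be the limit of $V_{0n}$. At the normal model we require this limit to be the covariance matrix. After an affine transformation, $\mu=0$ and $\Sigma=\mathrm I$. Matrix norms are Frobenius norms. Put

$$
\Delta_n=V_{0n}-\mathrm I,\qquad \delta_n=\|t_{0n}\|+\|\Delta_n\|.
$$

We use two assumptions.

**(H)** $h$ is positive and twice continuously differentiable on $[0,\infty)$, and $|h'(u)|+|h''(u)|\le C(1+u)^mh(u)$ for some $C$ and $m\ge0$.

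**(R)** $\delta_n=O_P(n^{-\tau})$ for some $\tau\in(0,1/2]$.

Condition (H) is stronger than the differentiability assumed in [7]. It holds for the normal, the multivariate $t$, and finite scale mixtures of normals. The initial estimator may depend on the sample in any way. At the normal model, (R) holds for a calibrated estimator as soon as its location and shape are $n^\tau$-consistent (Lemma 3 in the Appendix). Define

$$
\nu=\begin{cases}\min\{2\tau,1/2\}&\text{if }(t_{0n},V_{0n})\text{ is calibrated},\\ \tau&\text{otherwise.}\end{cases}
$$

Let $G$ be the distribution function of $U=\|x_1\|^2$, and put $\psi(u)=uG'(u)$. By [7, Lemma 1], consistency of the initial estimator implies that $\alpha_n$ and $c_n$ converge in probability to

$$
\alpha_0=\sup_{u\ge\eta}\{G_p(u)-G(u)\}^+\quad\text{and}\quad c_0=G^{-1}(1-\alpha_0)>\eta .
$$

Here $c_0=\infty$ exactly when $\alpha_0=0$. In that case we need the speed of convergence.

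**Lemma 1** *Assume (H), (R) and $\alpha_0=0$. Then $\alpha_n$ and $1-G(c_n)$ are $O_P(n^{-\nu})$. If moreover the model is normal and the initial estimator is calibrated, both quantities equal*

$$
\sup_{u\ge\eta}\left\{n^{-1/2}Z_n(u)+\frac{\|\Delta_n\|^2(u-\xi)\psi(u)}{2p(p+2)}\right\}+o_P(n^{-\nu}), \tag{4}
$$

*where $Z_n(u)=\psi(u)B_n(\xi)/\psi(\xi)-B_n(u)$ and $B_n(u)=n^{-1/2}\sum_i\{I(\|x_i\|^2\le u)-G_p(u)\}$.*

The coefficients of our expansion are those of [12, 7]. With $\phi=h'/h$, they are

$$
\begin{aligned}
a_1(c)&=E\{w(U/c)\}, & a_2(c)&=E\left[w(U/c)\left\{1+\frac{2U\phi(U)}p\right\}\right],\\
a_3(c)&=\frac1pE\{w(U/c)U\}, & a_4(c)&=E\left[w(U/c)\left\{\frac Up+\frac{2U^2\phi(U)}{p(p+2)}\right\}\right].
\end{aligned} \tag{5}
$$

A coefficient $a_j$ written without an argument is evaluated at the random threshold $c_n$.

**Theorem 2** *Assume (W), (H) and (R). Let $w_i^0=w(\|x_i\|^2/c_0)$, which is $1$ if $c_0=\infty$. Then*

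$$
t_{1n}=\frac{a_2}{a_1}t_{0n}+\frac1{na_1(c_0)}\sum_{i=1}^nw_i^0x_i+R_n,
$$

$$
\frac{a_1}{a_3}V_{1n}=\mathrm I+\frac{a_4}{a_3}\Delta_n+\left(\frac{a_4}{a_3}-\frac{a_2}{a_1}\right)\frac{\operatorname{tr}\Delta_n}2\,\mathrm I+\frac1n\sum_{i=1}^nw_i^0\left\{\frac{x_ix_i'}{a_3(c_0)}-\frac{\mathrm I}{a_1(c_0)}\right\}+R_n',
$$

*where both remainders are*

$$
o_P(n^{-1/2})+O_P\left(\delta_n^2\,\{1-a_1(c_n)\}\,(\log n)^{m+3}\right). \tag{6}
$$

The question left open in [7] concerns the case $c_0=\infty$. The next theorem answers it for hard rejection under (H). We write $\bar x_n$ and $S_n$ for the sample mean and covariance.

**Theorem 3** *Assume (H), (R) and $\alpha_0=0$, and use hard rejection. Then $t_{1n}-\bar x_n$ and $\operatorname{sh}(V_{1n})-\operatorname{sh}(S_n)$ are*

$$
O_P\left(n^{-\tau-\nu}(\log n)^{m+3}\right)+o_P(n^{-1/2}),
$$

*and $V_{1n}-S_n=O_P(n^{-\nu}(\log n)^{m+3})$. In particular, the first two differences are $o_P(n^{-1/2})$ if $\tau>1/4$, or if $\tau>1/6$ and the initial estimator is calibrated.*

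### 4.1 The normal model

We call an estimator *fully efficient* if it differs from $(\bar x_n,S_n)$ by $o_P(n^{-1/2})$. We write $Y_n\asymp_Py_n$ if both $Y_n/y_n$ and $y_n/Y_n$ are $O_P(1)$.

**Theorem 4** *Assume the normal model, (W) and (R), and let $\epsilon>0$ be arbitrary.*

1. *We have*
$$
(t_{1n},V_{1n}^*)-(\bar x_n,S_n)=O_P(n^{-\tau-b\nu+\epsilon})+o_P(n^{-1/2}).
$$
*The pair $(t_{1n},V_{1n}^*)$ is fully efficient if $\tau+b\nu>1/2$, and also if $\tau=1/2$.*

2. *Suppose that the initial estimator is calibrated, and that either $\tau\ge1/4$ or $\|\Delta_n\|\asymp_Pn^{-\tau}$. Then, up to remainders $O_P(n^{-2\tau-b\nu+\epsilon})+o_P(n^{-1/2})$,*
$$
t_{1n}-\bar x_n=\lambda_nt_{0n},\qquad \operatorname{sh}(V_{1n})-\operatorname{sh}(S_n)=\lambda_n'\{\operatorname{sh}(V_{0n})-\mathrm I\}, \tag{7}
$$
*where $\lambda_n$ and $\lambda_n'$ are positive scalars of the form $n^{-b\nu+o_P(1)}$. For hard rejection, $\lambda_n\asymp_Pn^{-\nu}\log n$ and $\lambda_n'\asymp_Pn^{-\nu}(\log n)^2$.*

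**Remark.** Part 2 shows that the exponents are sharp for calibrated starts when $p\ge2$. Take the mean and covariance of the first $\lceil n^{2\tau}\rceil$ observations, calibrated on the whole sample. Their location and shape errors are $\asymp_Pn^{-\tau}$. If $\tau+b\nu<1/2$, the errors after reweighting are $n^{-\tau-b\nu+o_P(1)}$. For hard rejection and $\tau\le1/6$ they have exact orders $n^{-3\tau}\log n$ and $n^{-3\tau}(\log n)^2$, so $\tau=1/6$ does not suffice. We do not decide the boundary case $\tau+b\nu=1/2$ when $0<b<1$.

Although $\kappa(c_n)\to1$ in probability, the correction cannot be omitted. Let $B$ be a standard Brownian bridge, and put

$$
\zeta=\sup_{u\ge\eta}\left\{\frac{ug_p(u)}{\xi g_p(\xi)}B(\beta)-B(G_p(u))\right\}.
$$

**Theorem 5** *Assume the normal model, (W), and (R) with $\tau>1/4$, and let the initial estimator be calibrated. Then $\zeta>0$ almost surely. For hard rejection,*

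$$
\frac{\sqrt n}{\log n}(V_{1n}-\mathrm I)\longrightarrow-\frac\zeta p\,\mathrm I\quad\text{in distribution}.
$$

*If $b<1$, then $V_{1n}-\mathrm I=-n^{-b/2+o_P(1)}\{\mathrm I+o_P(1)\}$. In neither case is $V_{1n}$ $n^{1/2}$-consistent.*

**Remark.** Theorem 5 applies to the calibrated MCD, whose location and shape are $n^{1/2}$-consistent [1]. It therefore contradicts the scatter expansion in [7, Theorem 3]. The proof there replaces the leading coefficient $a_3(c_n)/a_1(c_n)$ by its limit, and the difference is not $o_P(n^{-1/2})$. Only the size of $V_{1n}$ is affected. The simulations in [7] assess scatter through condition numbers, so they could not reveal this.

### 4.2 The MVE as initial estimator

Davies [6] showed that, at the normal model, $n^{1/3}(t_{0n},\Delta_n)$ has a non-degenerate weak limit for the half-sample MVE. Thus $\tau=1/3$ and $\nu=1/2$.

**Corollary 1** *Assume the normal model and (W), and start from the calibrated half-sample MVE. If $b>1/3$, and in particular for hard rejection, $(t_{1n},V_{1n}^*)$ is fully efficient. If $b<1/3$, the pair $(t_{1n},\operatorname{sh}(V_{1n}))$ is not $n^{1/2}$-consistent.*

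### 4.3 Arbitrary initial estimators

High-breakdown estimators are often approximated by drawing a fixed number of small subsamples, and such approximations can be inconsistent [9]. A few cycles remove the need for any accuracy. They resemble the concentration steps of [17], but the number of retained observations is chosen anew by (1) in each cycle.

**Theorem 6** *Assume the normal model and use hard rejection. Let $(t_{0n},V_{0n})$ be any statistics with values in $\mathbb R^p\times\mathrm{SPD}(p)$, not necessarily convergent. If $J_n\ge3\log\log n$, then $(t_n^{(J_n)},V_n^{(J_n)})$ is fully efficient.*

Theorems 1 and 6 together separate the two requirements. The initial estimator need only supply the finite-sample breakdown point, and the cycles supply the efficiency.

## A Proofs

We write $P$ for the model law and $P_n$ for the empirical law. The letter $f$ stands for one of $1$, $x$, $xx'$, read entrywise. Constants $C$ may change from line to line.

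**Proof of Theorem 1** Replace $l\le k_n-p-1$ points, and note that $k_n-p=\lfloor(n-p+1)/2\rfloor$. By induction it suffices to show that if the input $(t,V)$ of a cycle stays in a compact set, so does its output. By general position, the simplices spanned by $p+1$ original points have volumes bounded away from zero, and their scatter matrices have eigenvalues bounded away from zero.

At least $n-l\ge k_n$ original points remain, so $d^2_{(k_n)}$ is bounded above. The ellipsoid $\{d^2\le d^2_{(k_n)}\}$ contains at least $k_n-l\ge p+1$ original points, so its volume, and hence $d^2_{(k_n)}$, is bounded away from zero. Thus the calibrated pair stays in a compact set. Distances now refer to that pair.

Suppose $\eta<d^2_{(i)}<c_n$. Then $c_n=d^2_{(n-\lfloor n\alpha_n\rfloor)}$, so $i\le n-\lfloor n\alpha_n\rfloor-1$. Letting $u\uparrow d^2_{(i)}$ in (1) gives

$$
G_p(d^2_{(i)})\le\alpha_n+(i-1)/n<1-1/n.
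$$

Hence all points of positive weight lie in a fixed bounded set, and $t_{1n}$ and $V_{1n}$ are bounded. At least $p+1$ original points have weight at least $w(\xi_n/\eta)>0$, and $\sum w_i\le n$. This bounds the smallest eigenvalue of $V_{1n}$ away from zero. Finally, $\kappa(c_n)$ lies in a fixed compact subset of $(0,\infty)$. □

**Two auxiliary lemmas** For a fixed monotone $v:[0,\infty)\to[0,1]$, the functions $f(x)v(d^2(x,t,V)/c)$ form a VC-subgraph class. Any subclass with a square-integrable envelope is therefore Donsker [20, Lemmas 2.6.15 and 2.6.18, Theorem 2.5.2]. If $\alpha_0=0$, then $1-G\le1-G_p$ on $[\eta,\infty)$, so all moments are finite and

$$
\omega_n:=\sup_{f,E}\|(P_n-P)fI_E\|=O_P(n^{-1/2}),
$$

where $E$ ranges over all open and closed ellipsoids.

For $\theta=(t,\Delta)$ with $\Delta$ symmetric and $\delta=\|t\|+\|\Delta\|\le1/2$, put

$$
T_\theta y=t+(\mathrm I+\Delta)^{1/2}y,\qquad q_\theta(y)=|\mathrm I+\Delta|^{1/2}h(\|T_\theta y\|^2).
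$$

Thus $q_\theta$ is the density of $T_\theta^{-1}x_1$.

**Lemma 2** *Assume (H). Let $v:[0,\infty)\to[0,1]$ be measurable, with bounded support unless $\alpha_0=0$. Let $A_j$ be the integrals (5) with $v(U)$ in place of $w(U/c)$, and let $v_\theta(x)=v(d^2(x,t,\mathrm I+\Delta))$. Then*

$$
Pv_\theta=A_1+\tfrac12A_2\operatorname{tr}\Delta,\qquad Pv_\theta x=A_2t,\qquad Pv_\theta xx'=A_3\mathrm I+A_4\{\Delta+\tfrac12(\operatorname{tr}\Delta)\mathrm I\},
$$

*up to remainders that are linear in $v$ and have norm at most $C\delta^2M(v,\theta)$, where*

$$
M(v,\theta)=\sup_{0\le s\le1}\int v(\|y\|^2)(1+\|y\|^2)^{m+3}q_{s\theta}(y)\,dy.
$$

*Proof.* A change of variables gives $Pv_\theta f=\int v(\|y\|^2)f(T_\theta y)q_\theta(y)\,dy$. For $j=1,2$, the $j$-th derivatives in $s$ of $\|T_{s\theta}y\|^2$ and of $f(T_{s\theta}y)$ are bounded by $C\delta^j(1+\|y\|^2)$. Hence (H) gives

$$
|\partial_s\log q_{s\theta}(y)|\le C\delta(1+\|y\|^2)^{m+1}, \tag{8}
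$$

$$
\|\partial_s^2\{f(T_{s\theta}y)q_{s\theta}(y)\}\|\le C\delta^2(1+\|y\|^2)^{m+3}q_{s\theta}(y).
$$

Taylor's formula with integral remainder now gives the stated bound. At $s=0$,

$$
\partial_sT_{s\theta}y=t+\tfrac12\Delta y,\qquad \partial_s\log q_{s\theta}(y)=\tfrac12\operatorname{tr}\Delta+\phi(\|y\|^2)(2t'y+y'\Delta y).
$$

On the sphere $\|y\|^2=u$, odd functions average to zero, $yy'$ averages to $u\mathrm I/p$, and $(y'\Delta y)yy'$ averages to $u^2\{2\Delta+(\operatorname{tr}\Delta)\mathrm I\}/\{p(p+2)\}$. Substitution gives the linear terms. □

If $\alpha_0=0$, then $M$ and the $A_j$ are bounded uniformly in $v$ and $\theta$. Taking $v=I_{[0,u]}$ gives, uniformly in $u$,

$$
P\{d^2(x,t,\mathrm I+\Delta)\le u\}=G(u)+\psi(u)\operatorname{tr}\Delta/p+O(\delta^2). \tag{9}
$$

The coefficient is identified by taking $t=0$ and $\Delta$ proportional to $\mathrm I$. In particular $\psi=pA_2/2$ is bounded.

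**Lemma 3** *Assume (H), $\alpha_0=0$ and $G(\xi)=\beta$. There are $\epsilon_0,C>0$ with the following property for all large $n$. Suppose that $\operatorname{tr}W=p$, $\delta=\|t\|+\|W-\mathrm I\|\le\epsilon_0$, $\omega_n\le\epsilon_0$, and $(t,sW)$ is calibrated. Then the function $G_n$ computed from $(t,sW)$ satisfies*

$$
|s-1|+\sup_u|G_n(u)-G(u)|\le C(\delta^2+\omega_n+n^{-1/2}).
$$

*Proof.* Apply (9) to $(t,W)$, for which the trace term vanishes. Both $G_n(u)$ and $G_n(u-)$ equal $G(su)+O(\delta^2+\omega_n)$, uniformly in $u$. Calibration gives $G_n(\xi_n-)\le k_n/n\le G_n(\xi_n)$, so $G(s\xi_n)-G(\xi)=O(\delta^2+\omega_n+n^{-1/2})$. Since $G$ is strictly increasing and $G'(\xi)>0$, the bound on $s-1$ follows. Boundedness of $\psi$ gives $\sup_u|G(su)-G(u)|\le C|s-1|$, which completes the proof. □

**Proof of Lemma 1** Since $G_p\le G$ on $[\eta,\infty)$ and $G_n(c_n)\ge1-\alpha_n$,

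$$
\alpha_n\le\sup|G_n-G|,\qquad1-G(c_n)\le2\sup|G_n-G|. \tag{10}
$$

By (9), $\sup|G_n-G|\le\omega_n+C\delta_n=O_P(n^{-\tau})$. For a calibrated start this convergence forces $G(\xi)=\beta$. Lemma 3 with $W=\operatorname{sh}(V_{0n})$ then gives

$$
|\operatorname{tr}\Delta_n|+\sup|G_n-G|=O_P(n^{-\nu}). \tag{11}
$$

This proves the first assertion.

At the normal model,

$$
q_\theta(y)/q_0(y)=|\mathrm I+\Delta|^{1/2}\exp\{-\tfrac12\|t\|^2-t'(\mathrm I+\Delta)^{1/2}y-\tfrac12y'\Delta y\}.
$$

The Taylor polynomial of degree two in $\theta$, averaged over $\|y\|^2=u$, is

$$
1+\frac{\operatorname{tr}\Delta-\|t\|^2}2\left(1-\frac up\right)+\frac{\|\Delta\|^2}4\left\{\frac{u^2}{p(p+2)}-1\right\}+O\{(\operatorname{tr}\Delta)^2(1+u^2)\}.
$$

The third derivative of $q_{s\theta}(y)$ in $s$ is at most $C\delta^3(1+\|y\|^2)^3q_{s\theta}(y)$ in absolute value, so its integral is $O(\delta^3)$. Integrate the polynomial against $g_p$, using $ug_p(u)=pg_{p+2}(u)$ and $G_p-G_{p+2}=2g_{p+2}$. Uniformly in $u$, we obtain

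$$
P\{d^2(x,t,\mathrm I+\Delta)\le u\}=G_p(u)+\ell(\theta)\psi(u)-\frac{\|\Delta\|^2u\psi(u)}{2p(p+2)}+O\{\delta^3+(\operatorname{tr}\Delta)^2\},
$$

where $\ell(\theta)=(\operatorname{tr}\Delta-\|t\|^2-\|\Delta\|^2/2)/p$. At $\theta=(t_{0n},\Delta_n)$ the error is $o_P(n^{-\nu})$, by (R) and (11).

As $\theta\to0$, the probability of the symmetric difference of $\{d^2\le u\}$ and $\{\|x\|^2\le u\}$ tends to zero uniformly in $u$. By asymptotic equicontinuity, $G_n(u)$ and $G_n(u-)$ are therefore obtained by adding $n^{-1/2}B_n(u)+o_P(n^{-1/2})$ to the last display. Calibration at $\xi_n$ now gives

$$
\ell(t_{0n},\Delta_n)=\frac{\|\Delta_n\|^2\xi}{2p(p+2)}-\frac{B_n(\xi)}{\sqrt n\,\psi(\xi)}+o_P(n^{-\nu}).
$$

Consequently, uniformly in $u$ and also for left limits,

$$
G_p(u)-G_n(u)=n^{-1/2}Z_n(u)+\frac{\|\Delta_n\|^2(u-\xi)\psi(u)}{2p(p+2)}+o_P(n^{-\nu}). \tag{12}
$$

The two main terms vanish as $u\to\infty$, so the supremum of their sum is nonnegative. This proves (4) for $\alpha_n$.

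Finally, $c_n\to\infty$ in probability, and $B_n$ converges weakly in the uniform norm to $B\circ G_p$, which vanishes at infinity. Thus (12) is $o_P(n^{-\nu})$ at $u=c_n$. With probability tending to one, $G_n(c_n-)\le1-\alpha_n\le G_n(c_n)$. Hence $1-G_p(c_n)=\alpha_n+o_P(n^{-\nu})$. □

**Proof of Theorem 2** Let $\hat w(x)=w(d^2(x,t_{0n},V_{0n})/c_n)$ and $w^0(x)=w(\|x\|^2/c_0)$. The function $w$ is continuous at zero and has at most countably many jumps. Therefore $w(d^2(x,t,V)/c)\to w^0(x)$ for almost every $x$ as $(t,V,c)\to(0,\mathrm I,c_0)$.

If $c_0=\infty$, the envelope $\|f\|$ is square integrable. If $c_0<\infty$, restrict the parameters to a small neighborhood of their limit, which gives a bounded envelope. In both cases dominated convergence and asymptotic equicontinuity yield

$$
P_n\hat wf=P\hat wf+e_f+o_P(n^{-1/2}),\qquad e_f=(P_n-P)w^0f=O_P(n^{-1/2}). \tag{13}
$$

Expand $P\hat wf$ by Lemma 2. If $c_0<\infty$, the remainder is $O_P(\delta_n^2)$. This is of the form (6), because $1-a_1(c_n)\ge1-G(c_n)$ stays away from zero.

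Suppose $c_0=\infty$. For $v\equiv1$, the quantity $Pv_\theta f$ does not depend on $\theta$, so its linear terms and remainders vanish. In particular $a_2(\infty)=a_4(\infty)=0$, and the remainder for $w(\cdot/c)$ is minus the remainder for $1-w(\cdot/c)$.

Split the integral in $M(1-w(\cdot/c),\theta)$ at $\|y\|^2=K\log n$. We have $\|T_{s\theta}^{-1}x\|^2\le C(1+\|x\|^2)$, and $1-G\le1-G_p$ in the tail. So the outer part is at most $1/n$ if $K$ is large enough. On the inner part, (8) gives $q_{s\theta}\le2q_0$ whenever $\delta\le n^{-\tau/2}$ and $n$ is large. For such $\theta$ and every $c$,

$$
M(1-w(\cdot/c),\theta)\le C(\log n)^{m+3}\{1-a_1(c)\}+1/n. \tag{14}
$$

The remainders are again of the form (6). Taking $\theta=0$ in (14) also shows that

$$
|a_2(c)|+|a_4(c)|+|a_3(\infty)-a_3(c)|\le C(\log n)^{m+3}\{1-a_1(c)\}+C/n. \tag{15}
$$

In both cases, up to remainders (6),

$$
\begin{aligned}
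P_n\hat w&=a_1+\tfrac12a_2\operatorname{tr}\Delta_n+e_1,\\
P_n\hat wx&=a_2t_{0n}+e_x,\\
P_n\hat wxx'&=a_3\mathrm I+a_4\{\Delta_n+\tfrac12(\operatorname{tr}\Delta_n)\mathrm I\}+e_{xx'}.
\end{aligned}
$$

Substitute these in $t_{1n}=P_n\hat wx/P_n\hat w$ and $V_{1n}=P_n\hat wxx'/P_n\hat w-t_{1n}t_{1n}'$. By dominated convergence $a_j(c_n)\to a_j(c_0)$ in probability, and $a_1(c_0),a_3(c_0)>0$. The quadratic terms, including $t_{1n}t_{1n}'$, contribute $O_P\{(a_2^2+a_4^2)\delta_n^2\}$ and terms of the form (6). By (15) when $c_0=\infty$, and trivially otherwise, all of them are absorbed in (6). In the coefficients of the $e_f$ we may replace $c_n$ by $c_0$ at a cost of $o_P(n^{-1/2})$. This gives both expansions. □

**Proof of Theorem 3** For hard rejection, $1-a_1(c_n)=1-G(c_n)=O_P(n^{-\nu})$ by Lemma 1. Put $\sigma^2=a_3(\infty)$. By (15), each of $a_2$, $a_4$ and $a_3/a_1-\sigma^2$ is $O_P(n^{-\nu}(\log n)^{m+3})$. Theorem 2 then shows that $t_{1n}-\bar x_n$ and $(a_1/a_3)V_{1n}-S_n/\sigma^2$ satisfy the first bound of the theorem. The map $\operatorname{sh}$ is scale invariant and smooth near $\mathrm I$, which gives the bound for shape. Multiplication by $a_3/a_1$ gives the bound for $V_{1n}-S_n$. □

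**Proof of Theorem 4** For $0<z<1$ let $r_z=\sup\{u:w(u)>z\}$. Then $0<r_z\le1$, and $r_z\downarrow b$ as $z\uparrow1$. Since $w(u)=\int_0^1I(u<r_z)\,dz$ for almost every $u$, at the normal model we have

$$
1-a_1(c)=\int_0^1\{1-G_p(cr_z)\}\,dz,\quad a_2(c)=2\int_0^1g_{p+2}(cr_z)\,dz,\quad a_4(c)=2\int_0^1g_{p+4}(cr_z)\,dz. \tag{16}
$$

These three positive quantities tend to zero as $c\to\infty$, and each is $\exp\{-bc/2+o(c)\}$. For the upper bound, each integrand is at most $C_\epsilon e^{-(1-\epsilon)cr_z/2}$, and $r_z\ge b$. For the lower bound, restrict the integral to $[z_0,z_1]\subset(0,1)$, where the integrand is at least $e^{-cr_{z_0}/2-o(c)}$, and then let $z_0\uparrow1$. It follows that each of $1-a_1$, $a_2$, $a_4$ has the form

$$
\{1-G_p(c_n)\}^{b+o_P(1)}. \tag{17}
$$

By Lemma 1 each is $O_P(n^{-b\nu+\epsilon})$; for $b=0$ this follows from boundedness. At the normal model $V_{1n}^*=(a_1/a_3)V_{1n}$, so Theorem 2 gives the bound in part 1. If $\tau=1/2$, efficiency follows from $a_2,a_4=o_P(1)$.

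For part 2 we first show that $\zeta>0$ almost surely. With $s=1-G_p(u)$ we have $ug_p(u)=o(\sqrt s)$ as $u\to\infty$. The law of the iterated logarithm gives $\limsup_{s\downarrow0}\{-B(1-s)\}/\sqrt s=\infty$ almost surely. Hence the process defining $\zeta$ takes positive values.

By the continuous mapping theorem, $\sup_{u\ge\eta}Z_n(u)\to\zeta$ in distribution. The second term in (4) is nonnegative, because $\eta>\xi$. If $\tau\ge1/4$, the first term alone gives a lower bound of order $n^{-1/2}=n^{-\nu}$ in probability. If $\tau<1/4$, the first term is negligible and the second has exact order $\|\Delta_n\|^2\asymp_Pn^{-\nu}$. In both cases

$$
1-G_p(c_n)\asymp_Pn^{-\nu},\qquad c_n=2\nu\{1+o_P(1)\}\log n. \tag{18}
$$

Put $\lambda_n=a_2/a_1$ and $\lambda_n'=a_4/a_3$. By (17) and (18), both are $n^{-b\nu+o_P(1)}$. Now (7) follows from Theorem 2 and the expansion

$$
\operatorname{sh}(\mathrm I+A)=\mathrm I+A-(\operatorname{tr}A)\mathrm I/p+O(\|A\|^2),
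$$

applied to $V_{1n}^*$, $S_n$ and $V_{0n}$. For hard rejection, (16) and $1-G_p(c)\sim2g_p(c)$ give

$$
a_2(c)\sim\frac cp\{1-G_p(c)\},\qquad a_4(c)\sim\frac{c^2}{p(p+2)}\{1-G_p(c)\}. \tag{19}
$$

Together with (18), this proves the last assertion. □

**Proof of Theorem 5** Positivity of $\zeta$ was just shown. At the normal model $a_2=a_1-a_3$, so

$$
V_{1n}-\mathrm I=-\lambda_n\mathrm I+(1-\lambda_n)(V_{1n}^*-\mathrm I).
$$

Here $\nu=1/2$. Theorem 4 gives $\lambda_n=n^{-b/2+o_P(1)}$ and $V_{1n}^*-\mathrm I=O_P(n^{-1/2}+n^{-\tau-b/2+\epsilon})$. If $b<1$, the latter is $o_P(\lambda_n)$ for $\epsilon<\tau$, as required.

If $b=1$, then $V_{1n}^*-\mathrm I=O_P(n^{-1/2})$. Since $\|\Delta_n\|^2=o_P(n^{-1/2})$, Lemma 1 gives $\sqrt n\{1-G_p(c_n)\}\to\zeta$ in distribution. By (18) and (19), $\sqrt n\,\lambda_n/\log n\to\zeta/p$ in distribution. □

**Proof of Corollary 1** We have $\tau+b\nu=1/3+b/2$, so the first claim is part 1 of Theorem 4. By (11), $\operatorname{tr}\Delta_n=O_P(n^{-1/2})$. Davies's theorem therefore implies that $n^{1/3}(t_{0n},\operatorname{sh}(V_{0n})-\mathrm I)$ does not tend to zero in probability. The remainders in (7) are $o_P(n^{-1/2})$. If $b<1/3$, then $n^{1/6}\lambda_n$ and $n^{1/6}\lambda_n'$ tend to infinity in probability. Hence $\sqrt n\,(t_{1n},\operatorname{sh}(V_{1n})-\mathrm I)$ is not tight. □

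**Proof of Theorem 6** Because of calibration, a cycle depends on its input only through the state $\vartheta=(t,W)$, where $W=\operatorname{sh}(V)$. Put $\delta(\vartheta)=\|t\|+\|W-\mathrm I\|$.

*Step 1: the population map.* For $\pi\in[1/3,1]$, let $E$ be the ellipsoid with center $t$, shape $W$ and probability $\pi$, with $E=\mathbb R^p$ if $\pi=1$. Let $\Phi(\vartheta,\pi)=(t^+,W^+)$ consist of the mean and the shape of the covariance of $P(\cdot\mid E)$. The radius of $E$ is continuous in $(\vartheta,\pi)$ as a map into $(0,\infty]$, so $\Phi$ is continuous by dominated convergence.

Every unit projection of $P(\cdot\mid E)$ has second moment at most $3$ and density at most three times the standard normal density. Hence the conditional means and covariances lie in a fixed compact subset of $\mathbb R^p\times\mathrm{SPD}(p)$. Writing $\operatorname{cond}$ for the ratio of the extreme eigenvalues, we claim:

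(a) $\|t^+\|\le\|t\|$, with strict inequality if $t\ne0$.

(b) If $t=0$, then $\operatorname{cond}W^+\le\operatorname{cond}W$, with strict inequality if $W\ne\mathrm I$.

Both are clear for $\pi=1$. Otherwise rotate so that $W=\operatorname{diag}(s_1,\dots,s_p)$; in the rest of this step subscripts denote coordinates. Each nonempty section of $E$ in coordinate $j$ is an interval centered at $t_j$. The mean of a standard normal variable restricted to such an interval lies strictly between $0$ and $t_j$, or is zero if $t_j=0$. Averaging over the other coordinates proves (a).

For (b), the conditional covariance is diagonal, with entries $v_1,\dots,v_p$. Comparisons of the following kind for truncated normal laws appear in [15], and we give a direct argument. Suppose $s_i<s_j$, and let a tilde denote the exchange of coordinates $i$ and $j$. Then

$$
(x_j^2-x_i^2)\{I_E(x)-I_E(\tilde x)\}\ge0,
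$$

and integration gives $v_i\le v_j$. In the coordinates $y=W^{-1/2}x$, the set $E$ is a ball and the density is $q(y)\propto\exp(-\sum_l s_ly_l^2/2)$. Almost everywhere,

$$
(y_i^2-y_j^2)\{q(y)-q(\tilde y)\}>0,
$$

and integration over the ball gives $v_i/s_i>v_j/s_j$. Thus $1\le v_j/v_i<s_j/s_i$. If $s_i=s_j$, symmetry gives $v_i=v_j$. This proves (b).

*Step 2: reaching a neighborhood of the truth.* Work on the event $\{\omega_n\le n^{-0.45}\}$, whose probability tends to one, and let $n$ be large. The observations are almost surely distinct, so calibration is always possible. Let $\vartheta_j$ be the state after $j$ cycles.

Since $c_n\ge\eta>\xi_n$, every retained ellipsoid has empirical mass at least $k_n/n$, and hence probability at least $1/3$. Therefore all $\vartheta_j$ with $j\ge1$ lie in a fixed compact set $\mathcal K$ of states, and

$$
\|\vartheta_{j+1}-\Phi(\vartheta_j,\pi_j)\|\le C\omega_n\quad\text{for some }\pi_j\in[1/3,1]. \tag{20}
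$$

Fix $\epsilon>0$. We claim that there is an integer $L$ such that every sequence of length $L$ in $\mathcal K$ satisfying (20), with $1/L$ in place of $C\omega_n$, ends at a state with $\delta<\epsilon$.

Suppose not. A diagonal argument, indexing the sequences from their last terms, then gives $(\theta_j,\pi_j)_{j\le0}$ in $\mathcal K\times[1/3,1]$ with $\theta_{j+1}=\Phi(\theta_j,\pi_j)$ for $j<0$ and $\delta(\theta_0)\ge\epsilon$. Write $\theta_j=(t_j,W_j)$. By (a), $\|t_j\|$ increases to a finite limit $\rho$ as $j\to-\infty$. If $(\theta,\pi)$ is a limit point of $(\theta_j,\pi_j)$ as $j\to-\infty$, the locations of $\theta$ and of $\Phi(\theta,\pi)$ both have norm $\rho$. So (a) forces $\rho=0$, and all $t_j$ vanish. The same argument with (b) gives $\operatorname{cond}W_j=1$ for all $j$. Then $\delta(\theta_0)=0$, a contradiction.

It follows that $\delta(\vartheta_L)<\epsilon$ for large $n$, whatever the start.

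*Step 3: local convergence.* Suppose $\delta(\vartheta_j)\le\epsilon\le\epsilon_0$, and let $E$ be the ellipsoid retained in the next cycle. Its boundary has probability zero, so Lemma 3 and (10) give

$$
P(E^c)\le\alpha_n+\omega_n\le C\{\delta(\vartheta_j)^2+n^{-0.45}\}.
$$

By Hölder's inequality, $\|PfI_{E^c}\|\le CP(E^c)^{0.9}$. Thus $P_nfI_E$ differs from $Pf$ by at most $CP(E^c)^{0.9}+\omega_n$, and

$$
\delta(\vartheta_{j+1})\le C\{\delta(\vartheta_j)^{1.8}+n^{-0.405}\}\le\max\{\delta(\vartheta_j)^{3/2},n^{-0.4}\}.
$$

The last inequality holds if $\epsilon\le e^{-1}$ is chosen small enough and $n$ is large. By induction,

$$
\delta(\vartheta_{L+j})\le\max\{\exp(-1.5^j),n^{-0.4}\}.
$$

Since $2.5\log1.5>1$, the right side equals $n^{-0.4}$ for all $j\ge2.5\log\log n$. Hence $\delta(\vartheta_{J_n-1})\le n^{-0.4}$ for large $n$. By Lemma 3, the calibrated input of the last cycle satisfies (R) with $\tau=0.4$. Part 1 of Theorem 4 completes the proof. □
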